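# A Sharp Condition Number Threshold for Sufficient Decrease in a Non-monotone Trust Region Method Based on Simple Quadratic Models

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The non-monotone trust region method of Yang and Zhou estimates curvature from function values, and it allows its acceptance constant $\mu_1$ to be zero. We determine when a positive constant is needed on strongly convex functions with Lipschitz gradient and condition number $\kappa$. For every memory $M$ and every non-monotone weight $\eta<1$, the method with $\mu_1=0$ converges on this whole class if and only if $\kappa<4+2\sqrt3$. For every larger $\kappa$ there is a $C^\infty$ example on which it fails from an open set of starting points, although every step strictly decreases the objective. For fixed $\kappa\ge4+2\sqrt3$ and sufficiently small $\mu_1$, the worst-case linear convergence factor is $1-\Theta(\mu_1/(1+\eta M))$. We also find the threshold for every convex combination of the function-value estimate and the Barzilai–Borwein estimate. It is infinite only for the Barzilai–Borwein estimate itself.

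**Keywords-** *Barzilai–Borwein method, condition number, non-monotone strategy, sufficient decrease, trust region method*

## I. INTRODUCTION

We study the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is $\ell$-strongly convex and has an $L$-Lipschitz gradient. We denote this class by $F_{\ell,L}$ and put $\kappa=L/\ell$. For iterates $x_k$, write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$.

A trust region method accepts a trial step when the actual reduction is at least $\mu_1$ times the predicted one. In 1986, Grippo et al. [2] measured reduction from the largest of several recent function values. In 2012, Ahookhosh et al. [3] used the reference value

$$D_k=\eta\max_{0\le j\le\min\{k,M\}}f_{k-j}+(1-\eta)f_k . \tag{2}$$

A simple quadratic model has Hessian $\gamma_kI$. A standard family of choices is

$$\gamma_{k+1}=\frac{(g_{k+1}-g_k)^Ts_k+t\,[\,2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k\,]}{\|s_k\|^2}. \tag{3}$$

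The value $t=0$ gives the estimate of Barzilai and Borwein [4], and $t=1$ gives an interpolation estimate of Dai, Yuan and Yuan [5]. Trust region methods with such models appear in [6, 7]. All members of (3) agree on quadratics. Yang and Zhou [1] combined $t=1$ with (2), a self-adaptive radius and a line search. In their algorithm the constant $\mu_1\ge0$ decides both whether a step is accepted and whether the radius multiplier shrinks.

Badly chosen steps can decrease $f$ forever without approaching a solution. The steps given by (3), however, react to the function. This suggests a question: *does the curvature estimate itself prevent stalling, or does the method rely on $\mu_1>0$?*

The usual convergence and complexity results for non-monotone methods [8–11] assume a positive sufficient decrease constant, so they do not answer this. Powell's theory [12] allows any decrease to be accepted, but it shrinks the radius when the ratio is below a positive constant. Yuan's example [13] shows that the whole gradient sequence need not then tend to zero. Burdakov et al. [14] constructed a cycle of the Barzilai–Borwein method on a strongly convex function, but it contains uphill steps and uses no acceptance test.

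For $0\le t\le1$, our answer is governed by

$$\kappa_t=\frac{(1+t)\left(1+t+\sqrt{1+2t}\right)}{t^2},\qquad \kappa_0=\infty,\qquad \kappa_1=4+2\sqrt3 . \tag{4}$$

Assume $\eta<1$ and $0\le\mu_1\le\zeta\le\frac12$, where $\zeta$ is the line search constant. We prove the following.

- If $\kappa<\kappa_t$, convergence is R-linear with a rate bound independent of $\mu_1$ and $\zeta$. If $\kappa\ge\kappa_t$ and $\mu_1=0$, the method can cycle (Theorem 3.6).
- For fixed $\kappa\ge\kappa_t$ and small $\mu_1$, the worst-case factor is $1-\Theta(\mu_1/(1+\eta M))$. For $M=0$ we also find its order just below the threshold (Theorem 3.7).
- For $t=1$, $\mu_1=0$ and $\kappa>\kappa_1$, failure can occur on an open set with strictly decreasing values (Theorem 3.8).
- For $t=1$ and $\mu_1=0$, every period-three orbit of scalar gradient descent on a strictly convex function produces a cycle (Theorem 3.9).

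To our knowledge, these thresholds for the method and the matching dependence on $\mu_1$ and $1+\eta M$ are new. Our main tool is the interpolation theorem of Taylor et al. [15]. Symmetric cycles and their smoothing were used for the heavy-ball method by Goujaud et al. [16], and we borrow that idea.

Section 2 states the algorithm, Section 3 contains the proofs, and Section 4 concludes.

## II. THE NON-MONOTONE TRUST REGION METHOD WITH LINE SEARCH

Define

$$p_k=\frac{2(f_k-f_{k+1}+g_{k+1}^Ts_k)}{\|s_k\|^2},\qquad \hat p_k=\frac{2(f_{k+1}-f_k-g_k^Ts_k)}{\|s_k\|^2}.$$

Then (3) reads

$$\gamma_{k+1}=\tfrac{1+t}2\,p_k+\tfrac{1-t}2\,\hat p_k . \tag{5}$$

For $f\in F_{\ell,L}$, both $p_k$ and $\hat p_k$ lie in $[\ell,L]$, and hence so does $\gamma_{k+1}$.

The model is $q_k(d)=f_k+g_k^Td+\frac12\gamma_k\|d\|^2$ and the radius is $\Delta_k=\theta_k\|g_k\|/\gamma_k$. The solution of the sub-problem and the ratio are

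$$d_k=-\frac{\min\{1,\theta_k\}}{\gamma_k}g_k,\qquad \rho_k=\frac{D_k-f(x_k+d_k)}{Pred_k},\qquad Pred_k=q_k(0)-q_k(d_k). \tag{6}$$

**Algorithm 2.1**

Step 1. Choose $x_0$, $\gamma_0>0$, $t\in[0,1]$, $0\le\mu_1<\mu_2<1$, $\zeta,\eta\in[0,1)$, $\beta\in(0,1)$, $0<c_2<1<c_1$ and an integer $M\ge0$. Put $\theta_0=1$ and $k=0$.

Step 2. Stop if $g_k=0$.

Step 3. Obtain $D_k$, $d_k$ and $\rho_k$ from (2) and (6).

Step 4. If $\rho_k\ge\mu_1$, take $x_{k+1}=x_k+d_k$, put $\theta_{k+1}=c_1\theta_k$ when $\rho_k>\mu_2$ and $\theta_{k+1}=\theta_k$ otherwise, and go to Step 6.

Step 5. Take the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $f(x_k+\alpha d_k)\le D_k+\zeta\alpha g_k^Td_k$. Put $x_{k+1}=x_k+\alpha d_k$ and $\theta_{k+1}=c_2\theta_k$.

Step 6. Obtain $\gamma_{k+1}$ from (3), increase $k$ by one and return to Step 2.

For $t=1$ this is the method of [1], with a constant weight $\eta$ and with the estimate formed from the step actually taken. We also allow any $\gamma_0>0$ and $\zeta=0$. In [1], $\gamma_k$ is reset when it leaves an interval $(\varepsilon,1/\varepsilon)$. We omit this safeguard, which is inactive whenever that interval contains $[\ell,L]$.

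## III. CONVERGENCE ANALYSIS

We use the following assumptions.

(H1) $f\in F_{\ell,L}$ and $\kappa=L/\ell\ge2$.

(H2) $0\le\mu_1\le\zeta\le\frac12$.

The condition $\kappa\ge2$ loses nothing, because $L$ can be enlarged. All estimates concern iterates with $g_k\ne0$. Put

$$e_k=f_k-\min f,\qquad G_k=\|g_k\|^2,\qquad \nu=1-\frac1\kappa,\qquad \Lambda=\max\left\{\frac{\kappa^2}{c_2},\frac\kappa\beta\right\}.$$

Under (H1), $2\ell e_k\le G_k\le2Le_k$. Define $b_k>0$ by $s_k=-g_k/b_k$, and write $a_+=\max\{a,0\}$.

For a scalar function $f$ and a vector function $g$ given on a subset of $R^n$, let

$$\begin{aligned}S(x,y)={}&2(L-\ell)\,[f(x)-f(y)-g(y)^T(x-y)]-\|g(x)-g(y)\|^2\\&+2\ell\,(g(x)-g(y))^T(x-y)-\ell L\|x-y\|^2 .\end{aligned}$$

**Lemma 3.1.** (See Theorem 4 in [15].) Let $0<\ell<L$. Continuous data $(f,g)$ on a subset of $R^n$ are the values and gradients of a member of $F_{\ell,L}$ if and only if $S(x,y)\ge0$ for all $x,y$ in the subset.

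The cited theorem covers finite sets. For an infinite set, interpolate on increasing finite subsets with dense union and apply the Arzelà–Ascoli theorem to the gradients.

**Lemma 3.2.** Under (H1) and (H2), the algorithm is well defined and

$$f_{k+1}\le D_k-\frac{\mu_1G_k}{2b_k}\quad(k\ge0),\qquad \ell\le\gamma_k\le b_k\le\Lambda\ell\quad(k\ge1). \tag{7}$$

**Proof.** Write $d_k=-g_k/b$, where $b\ge\gamma_k$. Then $G_k/(2b)\le Pred_k\le G_k/b$. For every $b'\ge L$,

$$f(x_k-g_k/b')\le f_k-\frac{G_k}{2b'}\le D_k-\frac{G_k}{2b'} .$$

By (H2), a step of length at most $\|g_k\|/L$ therefore passes the tests of Steps 4 and 5. So the line search ends, and either test gives the first inequality in (7).

For $k\ge1$, Step 5 is reached only if $b<L$, which forces $\theta_k>1/\kappa$. Since $\theta_1\ge c_2$, induction gives $\theta_k\ge c_2/\kappa$, and so $b\le\kappa L/c_2$. If the line search shortens the step, its previous trial failed, so $\beta b_k<L$. In both cases $b_k\le\Lambda\ell$. ∎

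**Lemma 3.3.** Suppose that data at two distinct points satisfy $x_{k+1}=x_k-g_k/b_k$, and put $P_k=p_k/b_k$. Then

$$\frac{S(x_k,x_{k+1})}{G_k}=\frac\kappa4P_k^2-\nu-\frac{G_{k+1}}{G_k}-\frac1\kappa\Big(\frac L{b_k}-1-\frac{\kappa P_k}2\Big)^2+\frac{2(b_k-\ell)(f_k-f_{k+1})}{G_k}. \tag{8}$$

**Proof.** Let $A=\|s_k\|^2=G_k/b_k^2$ and $d=f_k-f_{k+1}$. From $g_k=-b_ks_k$ and $g_{k+1}^Ts_k=p_kA/2-d$ we get

$$(g_{k+1}-g_k)^Ts_k=\tfrac12p_kA-d+b_kA,\qquad \|g_{k+1}-g_k\|^2=G_{k+1}+G_k+b_kp_kA-2b_kd .$$

Hence

$$S(x_k,x_{k+1})=(L-b_k)p_kA-\ell(L-2b_k)A-G_k-G_{k+1}+2(b_k-\ell)d .$$

With $v=L/b_k-1$, the first two terms sum to $G_k[P_kv-(v^2-1)/\kappa]$. Completing the square in $v$ gives (8). ∎

For $t>0$, put $\tau=2t/(1+t)$ and $w=t$. For $t=0$, put $\tau=2/\kappa$ and $w=1/\kappa$. In both cases $w/\tau=(1+t)/2$ and $t\le w\le1$. Define

$$Q=\frac{\kappa\tau^2}{4(1+\nu)}=\frac{\kappa^2\tau^2}{4(2\kappa-1)} .$$

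If $t=0$, then $Q<1$. If $t>0$, then $Q$ increases with $\kappa$ and equals one at $\kappa_t$.

The next lemma shows that, below the threshold, the function values cannot stay almost constant for long.

**Lemma 3.4.** Assume (H1), (H2) and $\kappa<\kappa_t$. Put $\omega_j=(\ln(e_j/e_{j+1}))_+$. There is $C=C(\kappa,t,c_2,\beta)$ such that

$$N\ln\frac1Q\le C\Big(1+\sum_{j=k}^{k+N-1}\omega_j\Big)\qquad\text{for all }k,N\ge1. \tag{9}$$

For fixed $t>0$, $c_2$ and $\beta$, the constant $C$ stays bounded as $\kappa\uparrow\kappa_t$.

**Proof.** Let $j\ge1$ and $\delta_j=2b_j(f_j-f_{j+1})_+/G_j$. Lemmas 3.1–3.3 give

$$\frac{G_{j+1}}{G_j}+\nu-\delta_j\le\frac\kappa4P_j^2 . \tag{10}$$

Suppose first that $\delta_j\le\frac14$. Since $\nu\ge\frac12$, the weighted arithmetic–geometric mean inequality bounds the left side of (10) below by

$$(1-2\delta_j)\Big(\frac{G_{j+1}}{G_j}+\nu\Big)\ge(1-2\delta_j)(1+\nu)\Big(\frac{G_{j+1}}{G_j}\Big)^{1/(1+\nu)}.$$

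Also $\hat p_j/b_j\ge2-\delta_j$. By (5), $b_{j+1}\ge\gamma_{j+1}$ and the same mean inequality,

$$\frac{b_{j+1}}{b_j}\ge w\frac{P_j}\tau+(1-w)\Big(1-\frac{\delta_j}2\Big)\ge\Big(\frac{P_j}\tau\Big)^w(1-2\delta_j).$$

Substituting both estimates into (10) yields

$$\Big(\frac{G_{j+1}}{G_j}\Big)^{1/(1+\nu)}\le Q\Big(\frac{b_{j+1}}{b_j}\Big)^{2/w}(1-2\delta_j)^{-1-2/w}.$$

Since $-\ln(1-2\delta_j)\le4\delta_j$, we obtain

$$\ln\frac1Q+\frac1{1+\nu}\ln\frac{G_{j+1}}{G_j}-\frac2w\ln\frac{b_{j+1}}{b_j}\le C_1\delta_j \tag{11}$$

for any $C_1\ge4+8/w$.

Now suppose that $\delta_j>\frac14$. We always have $G_{j+1}\le(1+\kappa)^2G_j$ and $b_{j+1}/b_j\ge1/\Lambda$. So (11) still holds if

$$C_1\ge4\Big[\ln\frac1Q+2\ln(1+\kappa)+\frac2w\ln\Lambda\Big].$$

Sum (11) over $j=k,\dots,k+N-1$. The logarithms telescope, and

$$\delta_j\le\Lambda\Big(1-\frac{e_{j+1}}{e_j}\Big)_+\le\Lambda\omega_j,\qquad \frac{b_{k+N}}{b_k}\le\Lambda,\qquad \ln\frac{G_k}{G_{k+N}}\le\ln\kappa+\sum_{j=k}^{k+N-1}\omega_j .$$

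This proves (9). The displayed constants are bounded as $\kappa\uparrow\kappa_t$. ∎

We next build the extremal functions. For $0<t\le1$ and $0<r\le1$, put

$$\chi=\frac{2tr}{1+r^2+2(1+t)r},\qquad v_j=\Big(\sqrt{1-\chi}\cos\frac{j\pi}2,\ \sqrt{1-\chi}\sin\frac{j\pi}2,\ (-1)^j\sqrt\chi\Big).$$

These unit vectors have period four in $j$, with $v_j^Tv_{j+1}=-\chi$ and $v_j^Tv_{j+2}=2\chi-1$. On the four rays they generate, prescribe

$$f(av_j)=\tfrac12a^2(1+r\chi),\qquad g(av_j)=a(v_j-rv_{j+1}),\qquad a\ge0. \tag{12}$$

**Lemma 3.5.** Let $0<t\le1$, $L=1+\kappa\tau/2$ and $\ell=L/\kappa$. There is $\epsilon_0=\epsilon_0(t)\in(0,1)$ with the following property. If $|\kappa-\kappa_t|\le\epsilon_0$ and $(\kappa_t-\kappa)_+\le1-r^2\le\epsilon_0$, then:

(a) The points $x_k=r^kv_k$ satisfy $x_{k+1}=x_k-g_k$, and (3) gives $\gamma_{k+1}=1$.

(b) We have $\ell<\frac78$ and $L>1$, and the data (12) extend to a member of $F_{\ell,L}$ on $R^3$ with minimum value zero.

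(c) If $r=1$ and $\kappa>\kappa_t$, then $S(v_i,v_j)>0$ whenever $v_i\ne v_j$.

**Proof.** (a) The recursion is immediate. By symmetry and homogeneity, it suffices to compute $\gamma_1$. Here $A=\|s_0\|^2=1+r^2+2r\chi$, and

$$\tfrac12p_0A=f_0+f_1+r\chi+r^2(2\chi-1),\qquad \tfrac12\hat p_0A=f_0+f_1+r\chi+r^2 .$$

Using (5) and $2(f_0+f_1)=(1+r^2)(1+r\chi)$, we find

$$(\gamma_1-1)A=r\,[\chi(1+r^2+2(1+t)r)-2tr]=0 .$$

(b), (c) Since $g(x)^Tx=2f(x)$, the numbers $S(v_j,0)$ and $S(0,v_j)$ have a common value $S_0$. The expression $S(av_i,a'v_j)$ is a quadratic form in $(a,a')$, so

$$S(av_i,a'v_j)=(a-a')^2S_0+aa'S(v_i,v_j). \tag{13}$$

By cyclic symmetry, we need only check $S_0$, $S(v_0,v_1)$, $S(v_1,v_0)$ and $S(v_0,v_2)$.

Put $h(\kappa)=\kappa\tau^2/4-2+1/\kappa=(1+\nu)(Q-1)$ and $\sigma=L+\ell-2-\ell L$. At $r=1$ we have $\chi=t/(2+t)$, $p_0=\tau$ and $\hat p_0=2$. Identity (8) and direct substitution give

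$$S(v_0,v_1)=Ah(\kappa),\qquad S(v_1,v_0)=A[h(\kappa)+(L-\ell)(2-\tau)],$$

$$S(v_0,v_2)=4(1-\chi)\sigma,\qquad S_0=\sigma+\chi(L+\ell-2).$$

At $\kappa=\kappa_t\ge\kappa_1$ we have

$$h=0,\qquad L=1+\sqrt{2\kappa_t-1}\ge3+\sqrt3,\qquad \ell=\frac\tau2+\frac1{\kappa_t}<\frac78,\qquad \ell L=2+\tau .$$

Hence $\sigma>\sqrt3-\frac32>0$. So $S_0$, $S(v_1,v_0)$ and $S(v_0,v_2)$ are positive at $(r,\kappa)=(1,\kappa_t)$. These inequalities, and $\ell<\frac78<1<L$, persist nearby. Since $h(\kappa)>0$ for $\kappa>\kappa_t$, (c) follows.

It remains to check $S(v_0,v_1)$ for $r\le1$. From $f_1\le f_0$ we get $\hat p_0\le2$, and then $\gamma_1=1$ gives $p_0\ge\tau$. Apply (8) with $b_0=1$ and $G_0=A$:

$$\frac{S(v_0,rv_1)}A\ge\frac\kappa4\,[p_0^2-(p_0-\tau)^2]-\nu-r^2\ge h(\kappa)+1-r^2 .$$

Since $h'\le\frac14$, we have $h(\kappa)\ge-\frac14(\kappa_t-\kappa)_+$. Together with $A\ge1$ and (13), this gives

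$$rS(v_0,v_1)\ge\tfrac34(1-r^2)-(1-r)^2S_0\ge0$$

when $\epsilon_0$ is small. Lemma 3.1 supplies the extension. Its value and gradient vanish at the origin. ∎

**Theorem 3.6.** Assume (H2).

(a) If (H1) holds with $\kappa<\kappa_t$, then every run of Algorithm 2.1 satisfies

$$e_k\le2e_0\exp\Big(-\frac{ck}{M+1}\Big),$$

where $c>0$ depends only on $\kappa,t,c_2,\beta$ and $\eta$. This includes $\mu_1=\zeta=0$.

(b) If $t>0$, $\kappa\ge\kappa_t$ and $\mu_1=0$, there is a function on $R^3$ satisfying (H1) on which a run with $\gamma_0=1$ cycles through four non-stationary points.

**Proof.** (a) Let $E_k=\max_{0\le j\le\min\{k,M\}}e_{k-j}$. By (7), $E_k$ is non-increasing. Choose an integer $N$ with $N\ln(1/Q)\ge2C$. By (9), any $N$ consecutive positive indices include one with $\omega_j\ge1/N$.

Fix $k\ge1$, and put $u_j=1-e_j/E_k\ge0$ for $j\ge k$. From $e_{j+1}\le\eta E_k+(1-\eta)e_j$ we get

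$$u_{j+1}\ge(1-\eta)u_j .$$

For each $i\ge k+N$, some $j\in[i-N,i-1]$ has $\omega_j\ge1/N$. For this $j$, $u_{j+1}\ge1-\exp(-1/N)\ge1/(2N)$. Therefore

$$u_i\ge a:=\frac{(1-\eta)^N}{2N},\qquad\text{and so}\qquad E_{k+N+M}\le(1-a)E_k .$$

Since $E_1\le e_0$ and $a\le\frac12$, it follows that $e_k\le2e_0(1-a)^{k/(N+M)}$. Take $c=a/N$.

(b) Use Lemma 3.5 with $r=1$ and condition number $\kappa_t$, and start from $v_0$. By induction, $x_k=v_k$, $\gamma_k=\theta_k=1$ and $\rho_k=0$, so every step is accepted. Enlarging $L$ covers every $\kappa\ge\kappa_t$. ∎

For $t=0$, part (a) holds at every condition number, and the restriction $\eta<1$ is essential. The cycle in [14] has the form $-b,-a,b,a$ with $0<a<b$, on an even strongly convex function. With $\eta=1$ and $M\ge1$, its reference value is always $f(b)$, so $\mu_1=0$ accepts all its steps.

To measure the effect of a positive $\mu_1$, fix the parameters of the algorithm and define

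$$R(\kappa)=\sup\ \limsup_{k\to\infty}e_k^{1/k}.$$

The supremum is over all dimensions, all $f$ satisfying (H1) with this $\kappa$, and all $x_0$ and $\gamma_0$. A terminating run contributes zero.

**Theorem 3.7.** Assume (H2), let $0<t\le1$, and put $\epsilon_1=\epsilon_0(t)/3$.

(a) If $\kappa\ge\kappa_t$ and $\mu_1\le\min\{\epsilon_1,\,1-\eta,\,1/(M+1)\}$, then

$$\frac1{2\Lambda}\cdot\frac{\mu_1}{1+\eta M}\le1-R(\kappa)\le\frac{2\mu_1}{1+\eta M}. \tag{14}$$

(b) If $M=0$, $\mu_1\le\epsilon_1$ and $\kappa_t-\epsilon_1\le\kappa\le\kappa_t$, then

$$c\,(\mu_1+\kappa_t-\kappa)\le1-R(\kappa)\le2\mu_1+\kappa_t-\kappa, \tag{15}$$

where $c>0$ depends only on $t,c_2$ and $\beta$.

**Proof.** *Left inequalities.* Put $a=\mu_1/\Lambda$. By (7), for $k\ge1$,

$$e_{k+1}\le\eta E_k+(1-\eta-a)e_k .$$

In case (a) both coefficients are nonnegative. Let $u=a/(2+2\eta M)$ and $\lambda=1-u$. Since $Mu\le\frac12$, we have $\lambda^{-M}\le1+2Mu$. Hence

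$$\eta\lambda^{-M}+1-\eta-a\le1-2u\le\lambda .$$

Induction gives $e_k\le e_0\lambda^{k-1}$, which proves the left side of (14).

This argument did not use $\kappa\ge\kappa_t$. When $M=0$ we may take $\eta=0$, so it gives $1-R(\kappa)\ge\mu_1/(2\Lambda)$ in case (b).

For $M=0$ and $\kappa<\kappa_t$, the values are monotone, so the sum in (9) telescopes and $R(\kappa)\le Q^{1/C}$. On the interval in (b), $C$ and $\Lambda$ are bounded. Moreover $\ln Q$ vanishes at $\kappa_t$, and its derivative $2/\kappa-2/(2\kappa-1)$ is bounded away from zero. So $1-R(\kappa)\ge c'(\kappa_t-\kappa)$ for some $c'>0$. Averaging the two bounds gives the left side of (15).

*Right inequalities.* Take $f$ from Lemma 3.5, with condition number $\min\{\kappa,\kappa_t\}$ and

$$1-r^2=\frac{2\mu_1}{1+\eta M}+(\kappa_t-\kappa)_+ .$$

The function $f(x)+\frac12y^2$ on $R^4$ belongs to the same class. Start from $(v_0,\sqrt{2M+2})$ with $\gamma_0=1$. We show by induction that every step is accepted in Step 4.

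As long as this holds, $\theta_k\ge1$ and $\gamma_k=1$. Indeed, the extra coordinate adds the same amount to the numerator and denominator of (3). The iterates for $k\ge1$ are then $(r^kv_k,0)$.

Put $V_k=\frac12r^{2k}(1+r\chi)\le1$. The objective values are $V_0+M+1$ at $k=0$ and $V_k$ afterwards. At the first step,

$$\rho_0\ge\frac{M+1}{M+3}\ge\frac13\ge\mu_1 .$$

For $k\ge1$, we have $Pred_k=\frac12r^{2k}(1+r^2+2r\chi)\le2V_k$. The maximum in (2) is at least $[1+M(1-r^2)]V_k$. For $k\le M$ this holds because the window contains the initial value, and for $k>M$ because $V_{k-M}=r^{-2M}V_k$. Consequently,

$$\rho_k\ge\tfrac12(1+\eta M)(1-r^2)\ge\mu_1 .$$

The induction is complete, and $R(\kappa)\ge r^2$. ∎

The cycle in Theorem 3.6 uses one special starting point and exact ties in the function values. For the estimate of [1], neither is needed above the threshold.

**Theorem 3.8.** Let $t=1$, $\mu_1=0$ and $\kappa>4+2\sqrt3$. There are a function $f\in C^\infty(R^3)$ satisfying (H1) and a nonempty open set $U$ such that, for $\gamma_0=1$ and every $x_0\in U$,

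$$f_{k+1}<f_k\quad\text{for all }k,\qquad\text{and}\qquad\lim_{k\to\infty}\|g_k\|>0 .$$

**Proof.** We may assume $\kappa\le\kappa_1+\epsilon_0$. Take $r=1$ in Lemma 3.5. Then $\chi=\frac13$, and the $v_j$ are the vertices of a regular tetrahedron. Put $a_j=v_j-v_{j+1}$ and $A=\|a_j\|^2$. On a small ball about $v_j$, prescribe the quadratic

$$a_j^T(x-v_j)+\tfrac7{16}\|x-v_j\|^2 .$$

Within one ball, $S\ge0$ because $\ell<\frac78<L$. Between different balls, $S>0$ by Lemma 3.5(c) and continuity. Extend the data by Lemma 3.1 and convolve with a smooth radial probability density of small support. The result $f$ is $C^\infty$ and lies in $F_{\ell,L}$. Near the four vertices it equals the prescribed quadratics plus one common constant.

Consider the iteration $x_{k+1}=x_k-g_k/\gamma_k$, $\gamma_{k+1}=p_k$ near the cycle. Put $\xi_k=x_k-v_k$ and $W_k=\gamma_k-1$. Differentiating the two update formulas gives, to first order,

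$$\xi_{k+1}=\tfrac18\xi_k+W_ka_k,\qquad \tfrac A2W_{k+1}=\tfrac18a_k^T\xi_{k+1}-a_{k+1}^T\xi_k .$$

Use the coordinates

$$z_k=\Big(\tfrac2Aa_k^T\xi_k,\ \tfrac2Aa_{k+1}^T\xi_k,\ \tfrac2Aa_{k+2}^T\xi_k,\ W_k\Big)^T .$$

By symmetry, $z_{k+1}=\Phi(z_k)$ for one smooth map $\Phi$ with $\Phi(0)=0$. The four vectors $a_j$ sum to zero, and $\frac2Aa_k^Ta_{k+j}$ equals $2,-1,0,-1$ for $j=0,1,2,3$. Hence

$$J=\Phi'(0)=\begin{pmatrix}0&\frac18&0&-1\\[2pt]0&0&\frac18&0\\[2pt]-\frac18&-\frac18&-\frac18&-1\\[2pt]\frac1{64}&-1&0&\frac14\end{pmatrix}.$$

Its characteristic polynomial is $(\lambda-\frac18)(\lambda^3-\frac18)$, and $\bar z=(176,24,96,-85)^T$ satisfies $J\bar z=\frac12\bar z$.

The eigenvalues are distinct, so we can choose a norm with $\|J\|=\frac12$. For small $z_0$ we then have $\|z_k\|\le(\frac23)^k\|z_0\|$. Summing the quadratic remainders of $\Phi$ gives, for a constant $K$,

$$\|2^kz_k-(2J)^kz_0\|\le K\sum_{j<k}2^j\|z_j\|^2\le9K\|z_0\|^2 .$$

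Suppose that $\|z_0-\epsilon\bar z\|<\epsilon^2$, with $\epsilon>0$ small. Then $2^kz_k=\epsilon\bar z+O(\epsilon^2)$ uniformly in $k$, and so

$$f_k-f(v_0)=a_k^T\xi_k+\tfrac7{16}\|\xi_k\|^2=2^{-k}\big(88A\epsilon+O(\epsilon^2)\big),$$

again uniformly in $k$. For small $\epsilon$, this sequence is strictly decreasing. Thus $\rho_k>0$ and $\theta_k\ge1$ for all $k$, and Algorithm 2.1 follows this iteration. Also $\|g_k\|\to\sqrt A$.

With $\gamma_0=1-85\epsilon$, the condition on $z_0$ describes a nonempty open set of points $x_0$. Dividing $f$ by $1-85\epsilon$ gives the same iterates with $\gamma_0=1$. ∎

In this example $\gamma_k$ stays as close to one as we wish, so the safeguard of [1] is inactive. The convergence theorem of [1] therefore needs $\mu_1>0$.

Our last result shows that cycles also occur on familiar functions. It does not assume (H1). Strict convexity suffices to make (3) positive.

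**Theorem 3.9.** Let $t=1$ and $\mu_1=0$, and let $\phi\in C^1(R)$ be strictly convex.

(a) Suppose that $z\mapsto z-\alpha\phi'(z)$, with $\alpha>0$, has an orbit $z_0,z_1,z_2$ of least period three. Then Algorithm 2.1 cycles on $f(x)=\sum_{i=1}^3\phi(x^{(i)})$ from $x_0=(z_0,z_1,z_2)$ and $\gamma_0=1/\alpha$.

(b) Such an $\alpha$ and such an orbit exist whenever $\phi$ has a minimizer and $\phi'(+\infty)\ne-\phi'(-\infty)$, where infinite limits are allowed.

**Proof.** (a) A gradient step with step-size $\alpha$ permutes the coordinates cyclically. The three resulting points have equal values and form an equilateral triangle. Hence $s_{k+1}^Ts_k=-\frac12\|s_k\|^2$, and

$$\gamma_{k+1}=\frac{2g_{k+1}^Ts_k}{\|s_k\|^2}=-\frac{2s_{k+1}^Ts_k}{\alpha\|s_k\|^2}=\frac1\alpha .$$

Each step has $\rho_k=0$ and is accepted.

(b) After a translation and possibly a reflection, $\phi'(0)=0$ and $\phi'(+\infty)>-\phi'(-\infty)$. For $z_0<z_1<0$, define

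$$\alpha=\frac{z_0-z_1}{\phi'(z_0)},\qquad z_2=z_1-\alpha\phi'(z_1),\qquad \Sigma=\phi'(z_0)+\phi'(z_1)+\phi'(z_2).$$

If $z_0$ is fixed and $z_1\uparrow0$, then $\Sigma\to\phi'(z_0)<0$. If $z_1$ is fixed close to zero and $z_0\to-\infty$, then $\alpha\to\infty$ and

$$\Sigma\to\phi'(-\infty)+\phi'(z_1)+\phi'(+\infty)>0 .$$

The set of pairs $(z_0,z_1)$ is connected, so $\Sigma=0$ for some pair. For that pair, $z_2-\alpha\phi'(z_2)=z_0-\alpha\Sigma=z_0$. ∎

Part (b) applies to $\phi(z)=\exp(z)-z$, the summand in Raydan's strictly convex test functions [8]. It also applies to the logistic loss $\ln(1+\exp z)-pz$ with $p\in(0,1)$ and $p\ne\frac12$.

Part (a) gives the threshold a second meaning. Let $\phi'$ be piecewise linear, with a single break at $\sqrt3-1$ and

$$\phi'(0)=1-\sqrt3,\qquad \phi'(\sqrt3-1)=\sqrt3-2,\qquad \phi'(1)=1 .$$

The unit gradient step has the orbit $0,\ \sqrt3-1,\ 1$. The two slopes are $(3-\sqrt3)/2$ and $3+\sqrt3$, and their ratio is $4+2\sqrt3$. By Theorems 3.6(a) and 3.9(a), no smaller ratio is possible. So $\kappa_1$ is exactly the least condition number at which fixed-step gradient descent in one variable can have period three.

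## IV. CONCLUSIONS

The estimates (3) coincide on quadratics, but they differ in their need for sufficient decrease. With the reference value (2) and $\eta<1$, the Barzilai–Borwein estimate needs none on smooth strongly convex functions. Every function-value correction with $0<t\le1$ needs it, in the worst case, exactly when $\kappa\ge\kappa_t$. In that range, and for small $\mu_1$, the worst-case asymptotic number of iterations per digit of accuracy has order $(1+\eta M)/\mu_1$.

The two sides of (14) match only for fixed $\kappa$, and the sharp dependence on large $\kappa$ remains open. We have not determined the thresholds for $t>1$, where (3) can be negative on convex functions.

## REFERENCES

[1] L. Yang, Q. Zhou, A non-monotone self-adaptive trust region method with line search based on simple quadratic models, International Journal of Recent Engineering Science, 2(3), 2015.

[2] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM Journal on Numerical Analysis, 23(4), 1986, 707-716.

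[3] M. Ahookhosh, K. Amini, M. R. Peyghami, A nonmonotone trust-region line search method for large-scale unconstrained optimization, Applied Mathematical Modelling, 36(1), 2012, 478-487.

[4] J. Barzilai, J. M. Borwein, Two-point step size gradient methods, IMA Journal of Numerical Analysis, 8(1), 1988, 141-148.

[5] Y. Dai, J. Yuan, Y. Yuan, Modified two-point stepsize gradient methods for unconstrained optimization, Computational Optimization and Applications, 22, 2002, 103-109.

[6] Q. Zhou, J. Chen, Z. Xie, A nonmonotone trust region method based on simple quadratic models, Journal of Computational and Applied Mathematics, 272, 2014, 107-115.

[7] Q. Zhou, W. Sun, H. Zhang, A new simple model trust-region method with generalized Barzilai-Borwein parameter for large-scale optimization, Science China Mathematics, 59, 2016, 2265-2280.

[8] M. Raydan, The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem, SIAM Journal on Optimization, 7(1), 1997, 26-33.

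[9] Y. Dai, On the nonmonotone line search, Journal of Optimization Theory and Applications, 112(2), 2002, 315-330.

[10] C. Cartis, Ph. R. Sampaio, Ph. L. Toint, Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization, Optimization, 64(5), 2015, 1349-1361.

[11] G. N. Grapiglia, E. W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, arXiv:1911.06072, 2019.

[12] M. J. D. Powell, Convergence properties of a class of minimization algorithms, in Nonlinear Programming 2 (Academic Press, New York, 1975), 1-27.

[13] Y. Yuan, An example of non-convergence of trust region algorithms, in Advances in Nonlinear Programming (Kluwer, Dordrecht, 1998), 205-215.

[14] O. Burdakov, Y. Dai, N. Huang, Stabilized Barzilai-Borwein method, Journal of Computational Mathematics, 37(6), 2019, 916-936.

[15] A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Mathematical Programming, 161, 2017, 307-345.

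[16] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291, 2023.
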